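# SOLVING MONOTONE POLYNOMIAL COMPLEMENTARITY PROBLEMS WITH poly(n, d) · log log(1/ε) EXPECTED EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonlinear complementarity problem in $n$ variables for a polynomial map of degree at most $d$ that is known only through exact evaluations. We assume that there is a solution of norm at most $R$, and that the map is monotone and bounded by $M$ on the ball of radius $4R$, with $R$ and $M$ known. A randomized algorithm finds a complementary pair with residual at most $\varepsilon$ after $\mathrm{poly}(n,d)\cdot\log\log(M/\varepsilon)$ expected evaluations. The bound depends on no other data. It requires no strict complementarity, nonsingular Jacobian, error bound or scaled Lipschitz condition. Only evaluations are counted, not arithmetic operations. We also show that the double logarithm cannot be removed until there are almost enough evaluations to interpolate the map.

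**Keywords:** Monotone nonlinear complementarity problem, polynomial map, evaluation complexity, degeneracy, quadratic convergence.

## 1. INTRODUCTION

Monotone nonlinear complementarity problems (NCP) include the optimality systems of convex programs. Two guarantees are traditionally sought for an algorithm that solves them: a polynomial bound from the start, and quadratic convergence at the end. Interior-point methods with one or both guarantees were developed, under additional hypotheses, by Potra and Ye [15], Andersen and Ye [3], and Sun and Zhao [19].

Our starting point is the paper of Lešaja [11]. He assumes that the homogeneous model of [3] has the $P_*(\kappa)$ property, where $\kappa=0$ is the monotone case, and derives a polynomial bound from a scaled Lipschitz condition. His quadratic phase also needs a strictly complementary solution and a nonsingular Jacobian submatrix. It begins at a threshold iteration which, as he points out, involves constants that may be unknown. Can quadratic convergence be obtained without these hypotheses, and with a threshold that is independent of the conditioning of the problem?

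Later work weakens the hypotheses. Superlinear convergence is known under Hölderian error bounds [10], for tensor methods under uniform convexity [6], for semidefinite programs without strict complementarity [13], and at corank-one zeros of polynomial systems [8]. In these results the fast phase starts at a point that depends on the instance.

For a polynomial map of degree $d$, two kinds of bounds avoid this dependence. Cutting-plane methods use $\mathrm{poly}(n,d)\log(1/\varepsilon)$ evaluations [2, 14], which is linear convergence. Alternatively, one can recover the map from $\binom{n+d}{d}$ evaluations and treat it algebraically. Renegar's algorithm for polynomial systems [16] has a $\log\log(1/\varepsilon)$ bound, but with a factor exponential in $n$.

We prove that $\mathrm{poly}(n,d)\log\log(1/\varepsilon)$ expected evaluations suffice for a polynomial map that is monotone on a sufficiently large ball. For example, when $d=n$ and $2^n$ digits are required, both earlier bounds are exponential and the new one is polynomial. To our knowledge, no bound of this form was known even for minimizing a convex polynomial.

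The result has the following limits. It concerns $\kappa=0$. Monotonicity is needed on a ball, not only on the orthant. Thus it covers convex polynomial programs with linear constraints, but not in general the optimality systems of programs with nonlinear constraints. The algorithm is randomized and is not an interior-point method. The polynomial has a large degree, and we do not bound the work between evaluations.

The proof studies the sets on which $(f(x)-f(z))^T(x-z)$ is small, where $z$ is a solution. They are roughly ellipsoids, and their log-volume is nearly concave in the logarithm of the level. So, at each scale, the log-volume is nearly affine outside polynomially many intervals. Where it is nearly affine, $f$ is close to a weighted homogeneous map in unknown coordinates. Interpolation along curves gives access to a copy of that map in known coordinates. Aligning the two copies yields a long step.

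Several ingredients come from elsewhere. The weighted geometry of convex functions of finite type is due to Bruna, Nagel and Wainger [5], Schulz [17] and McNeal [12]. Kayal [9] used random evaluations to find the infinitesimal symmetries of a polynomial. Our step control is that of quadratic interval refinement [1]. Our short step combines Tseng's splitting [20] with cutting planes, in the spirit of [2, 18].

Section 2 states the results and Section 3 presents the algorithm. Section 4 proves global linear convergence. Section 5 constructs the long step and proves the main theorem. Section 6 proves the lower bound.

## 2. PROBLEM

We consider

$$(\mathrm{NCP})\qquad s=f(x),\qquad (x,s)\ge0,\qquad x^Ts=0,$$

under the following assumption. Unmarked norms are Euclidean.

**Monotone polynomial problem (MP).** The map $f:\mathbb R^n\to\mathbb R^n$ is polynomial of degree at most $d$, where $d\ge1$. NCP has a solution with $\|x\|\le R$. On the ball of radius $4R$ about the origin, $\|f\|\le M$ and

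$$\delta(x,x'):=(f(x)-f(x'))^T(x-x')\ge0 .$$

An algorithm is given $n,d,R,M,\varepsilon$. One *evaluation* returns the exact vector $f(x)$ at a point of its choice. Computation with data already received is not counted. An *$\varepsilon$-solution* is a pair $(x,s)\ge0$ with $\|x\|\le2R$, $x^Ts\le\varepsilon$ and $\|s-f(x)\|\le\varepsilon$.

**Theorem 2.1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Under (MP), for $0<\varepsilon\le M/16$, it always returns an $\varepsilon$-solution with $x^Ts=0$. Its expected number of evaluations is at most*

$$(2nd)^c\,\ln\ln(M/\varepsilon).$$

**Theorem 2.2.** *There is an absolute constant $c'$ with the following property. Let $N\le\binom{n+d}{d}-2$ and $\ln(1/\varepsilon)\ge(2nd)^{N+c'}$. For every randomized algorithm making at most $N$ evaluations, there is a problem satisfying (MP) with $R=1$, $M=5$ on which it finds an $\varepsilon$-solution with probability at most $1/7$.*

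Until Section 6 we replace $f$ by $f(2Rx)/(4M)$ and rescale $\varepsilon$ accordingly. Then $f$ is monotone and $\|f\|\le1/4$ on the ball of radius 2. We fix a solution $z$ with $\|z\|\le1/2$. Let $X=\{x\ge0:\|x\|\le1\}$, and let $N_X$ denote its normal cone.

**Lemma 2.3.** *Let $x\in X$ and $g\in f(x)+N_X(x)$. Then $\delta(x,z)\le g^T(x-z)$. Moreover, there is $s\ge0$ with $x^Ts=0$ and $\|s-f(x)\|\le4\|g\|$.*

**Proof:** Write $g=f(x)-s+\mu x$, where $s\ge0$, $x^Ts=0$, $\mu\ge0$, and $\mu=0$ unless $\|x\|=1$. Then

$$g^T(x-z)=\delta(x,z)+f(z)^Tx+s^Tz+\mu x^T(x-z)\ge\delta(x,z)+\mu/2 .$$

This proves the first claim and gives $\mu\le3\|g\|$, which proves the second. ♦

**Notation.** Put $D=d+1$. The letter $p$ denotes a universal positive polynomial in $n$ and $d$, which may change from one occurrence to the next. We write $A\lesssim B$ for $A\le e^pB$. A product of polynomially many factors $e^p$ is again such a factor. Being universal, these constants can be built into the algorithm.

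Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $d$. Let $\|\Phi\|_c$ be the sum of the absolute values of the coefficients of $\Phi$. We use two consequences of Lagrange interpolation.

- For polynomials of degree at most $D$ in at most $2n$ variables, the coefficient norm is equivalent, up to $e^p$, to the maximum on any cube in $[-3,3]^k$ of side at least $1/n$. Here $k$ is the number of variables.
- First and second derivatives at a point can be computed exactly from $p$ values.

A map $y\mapsto c+Ay$ with $A^T=-A$ is called *skew-affine*. Such maps contribute nothing to $\delta$. We split $\Phi=\Phi^\flat+\Phi^\circ$ and define a seminorm by

$$\Phi^\flat(y)=\Phi(0)+\tfrac12\big(\nabla\Phi(0)-\nabla\Phi(0)^T\big)y,\qquad |\Phi|=\|\Phi^\circ\|_c .$$

For an affine map $a(y)=Ay+c$, let $a^*\Phi(y)=A^T\Phi(Ay+c)$. Then $(ab)^*=b^*a^*$. The operator $a^*$ preserves skew-affine maps, so $|a^*\Phi|=|a^*\Phi^\circ|$.

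We also use the inequality of Brudnyi and Ganzburg [4]. If $q$ is a polynomial of degree at most $k$, $Q\subset\mathbb R^m$ is a cube, and $E\subset Q$ has relative measure $\beta>0$, then

$$\sup_Q|q|\le(4m/\beta)^k\sup_E|q|.\tag{2.1}$$

## 3. ALGORITHM

The basic fact is that, apart from a skew-affine term, a monotone polynomial map is controlled by its behavior on the coordinate axes.

**Lemma 3.1.** *Let $\Phi\in\mathcal P$ be monotone on $\{\|y\|_1\le1\}$, and let $|\Phi_i(\pm e_i)-\Phi_i(0)|\le1$ for all $i$. Then $|\Phi|\lesssim1$.*

**Proof:** We may assume $\Phi(0)=0$. For $i<j$ and signs $\alpha,\beta$, monotonicity at $\alpha e_i$ and $\beta e_j$ gives

$$\beta\,\Phi_j(\alpha e_i)+\alpha\,\Phi_i(\beta e_j)\le2 .$$

The four left sides sum to zero, so each has absolute value at most 6. Define a skew matrix $A$ by $A_{ji}=\Phi_j(e_i)$ for $i<j$. The four bounds show that the monotone map $\Psi(y)=\Phi(y)-Ay$ satisfies $\|\Psi(\pm e_i)\|_\infty\le12$.

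Let $\|y\|_1\le1/2$. Choose $v=\pm e_i$ with $\Psi(y)^Tv=\|\Psi(y)\|_\infty$. Then

$$\tfrac12\|\Psi(y)\|_\infty\le\Psi(y)^T(v-y)\le\Psi(v)^T(v-y)\le18 .$$

Hence $\|\Psi\|_c\lesssim1$. Since $\Phi^\circ=\Psi^\circ$, the claim follows. ♦

For $x\in X$, write $\delta(x+v,x)=\sum_{j=2}^Dh_j(x,v)$, where $h_j$ is homogeneous of degree $j$ in $v$. The *gauge* at $x$ and level $\sigma\in\mathbb R$ is

$$\|v\|_{x,\sigma}=\max\Big\{\|v\|,\ \max_{2\le j\le D}\big(e^{-\sigma}|h_j(x,v)|\big)^{1/j}\Big\}.\tag{3.1}$$

It is absolutely homogeneous in $v$, and one value costs $D$ evaluations. For $v\neq 0$, its logarithm is a convex piecewise affine function of $\sigma$. The slopes have the form $-w$ with

$$w\in\mathcal W=\{0,\tfrac12,\tfrac13,\dots,\tfrac1D\}.$$

For an $n\times n$ matrix $B$, define the scaled map

$$F(y)=e^{-\sigma}B^Tf(x+By).\tag{3.2}$$

**Lemma 3.2.** *Let $x\in X$ and $\sigma\in\mathbb R$.*

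*(i) If the columns of $B$ have gauge at most $k$, where $k\ge1$, then $|F|\lesssim k^D$.*

*(ii) With $p$ evaluations one can compute $B$ such that $\|y\|\lesssim\|By\|_{x,\sigma}\lesssim\|y\|$ for all $y$.*

**Proof:** (i) If $k=1$, then $\|x+By\|\le2$ for $\|y\|_1\le1$, and Lemma 3.1 applies to $F/d$. In general, apply this case to $B/k$.

(ii) Let $b$ have gauge 1. We first construct a linear functional $\xi$ with $\xi(b)=1$ and $|\xi(v)|\lesssim\|v\|_{x,\sigma}$. This is trivial for $n=1$. If $\|b\|=1$, take $\xi(v)=b^Tv$. Otherwise $|h_j(x,b)|=e^\sigma$ for some $j$, and we take

$$\xi(v)=\frac{\nabla_vh_j(x,b)^Tv}{j\,h_j(x,b)} .$$

Euler's identity gives $\xi(b)=1$. For the bound, let $v$ have gauge 1 and apply (i) to the matrix with columns $b,v,0,\dots,0$. The bound follows because, for any $B$,

$$\sum_je^{-\sigma}h_j(x,By)=y^TF^\circ(y).\tag{3.3}$$

Now choose $b_1,\dots,b_n$ of gauge 1 in turn, each in the kernels of the functionals of its predecessors. Let $B$ have these columns. By (i) and (3.3), $\|By\|_{x,\sigma}\lesssim\|y\|$. The matrix $(\xi_i(b_j))$ is unit triangular with entries $\lesssim1$, so its inverse has entries $\lesssim1$. Hence $\|y\|\lesssim\max_i|\xi_i(By)|\lesssim\|By\|_{x,\sigma}$. All the required values and derivatives are obtained by interpolation. ♦

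A *frame* at $(x,\sigma)$ is a matrix from Lemma 3.2(ii), multiplied on the right by any orthogonal matrix. Given two frames $B_1,B_2$, the singular value decomposition of $B_1^{-1}B_2$ lets us choose these orthogonal factors so that $B_1^{-1}B_2$ is diagonal, with positive nonincreasing entries. We then call the frames *parallel*.

**Lemma 3.3.** *Let $x\in X$ and $\delta(x,z)\le e^\sigma$. At every level $\sigma'\ge\sigma$, the gauges at $x$ and at $z$ are equivalent up to $e^p$. Every frame $B$ at $(x,\sigma)$ satisfies $\|B^{-1}(z-x)\|\le K$, where $K=e^p$ is fixed.*

**Proof:** By monotonicity, $0\le\delta(x+t(z-x),x)\le e^\sigma$ for $t\in[0,1]$. Hence $|h_j(x,z-x)|\lesssim e^\sigma$, and $\|z-x\|_{x,\sigma'}\lesssim1$. For a frame $B$ at $(x,\sigma')$ we therefore have $z=x+By'$ with $\|y'\|\lesssim1$. With $F$ scaled at level $\sigma'$,

$$e^{-\sigma'}\delta(z+By,z)=y^T\big(F^\circ(y'+y)-F^\circ(y')\big).$$

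This polynomial in $y$ has coefficients $\lesssim1$. Thus $\|By\|_{z,\sigma'}\lesssim\|y\|\lesssim\|By\|_{x,\sigma'}$. Exchanging $x$ and $z$ gives the reverse inequality. ♦

Given a frame $B$ at $(x,\sigma)$, put $Y=B^{-1}(X-x)$ and $y^*=B^{-1}(z-x)$. A point $y\in Y$ is *$\theta$-acceptable* if the shortest vector $r\in F(y)+N_Y(y)$ satisfies

$$\|r\|\le e^{-\theta}/(7K),\qquad\text{and}\qquad\|y\|\le6K .\tag{3.4}$$

One evaluation decides whether this holds.

**Algorithm 3.4**

**I** (Initialization). Set $x=0$, $\sigma=0$, $\theta=1$.

**S** (Step). If $\theta=1$, run the short step of Lemma 4.2. Otherwise run the long step, Algorithm 5.5. Each produces a frame $B$ at $(x,\sigma)$ and at most one point $y$.

- If $y$ is $\theta$-acceptable, the iteration *succeeds*. Set $g=e^\sigma B^{-T}r$, and then $x:=x+By$, $\sigma:=\sigma-\theta$, $\theta:=2\theta$.
- Otherwise it *fails*. Set $\theta:=\theta/2$.

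**T** (Termination). After a success with $\|g\|\le\varepsilon/4$, return the pair $(x,s)$ of Lemma 2.3. In every other case go to (S).

## 4. GLOBAL CONVERGENCE

The results of this section hold whatever points the long step proposes.

**Lemma 4.1.** *Throughout Algorithm 3.4, $x\in X$ and $\delta(x,z)\le e^\sigma$. After a success, the updated values satisfy $g\in f(x)+N_X(x)$ and $\|g\|\lesssim e^{\sigma/2}$.*

**Proof:** The first claim holds initially. Consider a success, with $x,\sigma,\theta$ denoting the values before the update, and put $x'=x+By$. A change of variables gives $g\in f(x')+N_X(x')$. By Lemmas 2.3 and 3.3,

$$\delta(x',z)\le g^T(x'-z)=e^\sigma r^T(y-y^*)\le e^{\sigma-\theta}.$$

For unit vectors $v$ we have $|h_j(x,v)|\lesssim1$. Since $\sigma\le0$, this gives $\|B^{-1}v\|\lesssim\|v\|_{x,\sigma}\lesssim e^{-\sigma/2}$. Hence $\|g\|\lesssim e^{\sigma/2-\theta}\le e^{(\sigma-\theta)/2}$. ♦

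The skew-affine part of $F$ can be arbitrarily large, so the short step treats it implicitly.

**Lemma 4.2 (short step).** *If $\delta(x,z)\le e^\sigma$, a frame and a 1-acceptable point can be found deterministically with $p$ evaluations.*

**Proof:** Compute a frame and $F^\flat$. By Lemma 3.2, $F^\circ$ has a Lipschitz constant $\Lambda=e^p$ on the ball of radius $6K$. Put $\gamma=1/(2\Lambda)$. The resolvent $J=(I+\gamma(F^\flat+N_Y))^{-1}$ is nonexpansive and requires no evaluations. For $\|c\|\le2K$, let

$$y=J(c-\gamma F^\circ(c)),\qquad r=(c-y)/\gamma-F^\circ(c)+F^\circ(y).$$

Then $r\in F(y)+N_Y(y)$. Since $y^*=J(y^*-\gamma F^\circ(y^*))$, we have $\|y-y^*\|\le\frac32\|c-y^*\|$, and so $\|y\|\le6K$. The Lipschitz bound gives

$$\|r\|\le3\Lambda\|c-y\|,\qquad r^T(c-y)\ge\Lambda\|c-y\|^2 .$$

By Lemma 2.3, $r^T(y-y^*)\ge0$. Therefore $r^T(c-y^*)\ge\|r\|^2/(9\Lambda)$.

Put $\rho=1/(7eK)$. If $\|r\|\le\rho$, then $y$ is 1-acceptable. Otherwise the halfspace $\{v:r^T(v-c)\le0\}$ contains the ball of radius $\rho/(9\Lambda)$ about $y^*$.

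Start from the ball of radius $2K$, and repeatedly apply this cut at the centroid $c$ of the current body. Each cut multiplies the volume by at most $1-1/e$ [7], and the small ball is never cut. So the process stops within $O(n\ln(18K\Lambda/\rho))\le p$ cuts. ♦

**Theorem 4.3.** *Under (MP), Algorithm 3.4 returns an $\varepsilon$-solution within $4\ln(1/\varepsilon)+p$ iterations. In every iteration, $\theta\le4\ln(1/\varepsilon)+p$.*

**Proof:** By Lemma 4.1, the algorithm stops once $-\sigma\ge2\ln(1/\varepsilon)+p$. Each success lowers $\sigma$ by at least 1. The short step never fails, so $\theta\ge1$, and there are no more failures than successes. Finally, a value $\theta>1$ is first reached after a success that lowers $\sigma$ by $\theta/2$. ♦

## 5. QUADRATIC CONVERGENCE

In this section $L=\Gamma\theta$, where $\Gamma$ is a sufficiently large polynomial in $n,d$ that is fixed last. We write $A\lesssim_\theta B$ for $A\le e^{p\theta}B$, with $p$ independent of $\Gamma$.

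We first identify the levels at which a long step will work. Let $v(\sigma)$ be the maximum of $\ln|\det A|$ over matrices whose columns have gauge at most 1 at $(z,\sigma)$. Every frame $B$ at $(z,\sigma)$ satisfies $\big|\ln|\det B|-v(\sigma)\big|\le p$.

**Lemma 5.1.** *There is a concave function $\bar v$ on $\mathbb R$, with slopes in $[0,n/2]$, such that $0\le\bar v-v\le p$.*

**Proof:** For $\sigma_1<\sigma_2$, take parallel frames $B_1$ and $B_1e^{(\sigma_2-\sigma_1)\Omega}$ at $(z,\sigma_1)$ and $(z,\sigma_2)$, with $\Omega$ diagonal. The logarithm of the gauge is convex in the level. Hence, for $\sigma\in[\sigma_1,\sigma_2]$, the columns of $B_1e^{(\sigma-\sigma_1)\Omega}$ have gauge $\lesssim1$ at $(z,\sigma)$. Taking determinants shows that $v$ lies at most $p$ below each of its chords.

The supremum of the chords is the least concave majorant $\bar v$, so $\bar v\le v+p$. By (3.1), $0\le v(\sigma+t)-v(\sigma)\le nt/2$ for $t\ge0$. A concave function at bounded distance from $v$ must therefore have slopes in $[0,n/2]$. ♦

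Call $(\sigma,\theta)$ *regular* if

$$2\bar v(\sigma)-\bar v(\sigma-L)-\bar v(\sigma+L)\le\theta .\tag{5.1}$$

**Lemma 5.2.** *Fix $\theta$. A set of levels $\sigma$ with $(\sigma,\theta)$ irregular, and with mutual distances at least $\theta/2$, has at most $3n\Gamma^2$ elements.*

**Proof:** The measure $-\bar v''$ has total mass at most $n/2$. If (5.1) fails, it gives mass more than $1/\Gamma$ to $(\sigma-L,\sigma+L)$. No point lies in more than $4\Gamma+1$ of these intervals. ♦

Next we introduce weights. Let $w\in\mathcal W^n$, $W=\operatorname{diag}(w)$ and $\eta=1/(5D^4)$. The *weight* of the monomial $y^\alpha e_i$ is $w_i+w^T\alpha$. Let $Z$ be the span of the $e_i$ with $w_i=0$. For $\Phi,\Psi\in\mathcal P$ we write

$$\Phi\approx\Psi\quad\text{if}\quad|\Phi-\Psi|\lesssim_\theta e^{-\eta L}.$$

As in the homogeneous model, we adjoin a coordinate $y_{n+1}=1$, so that affine maps become matrices of order $n+1$. We give it weight $w_{n+1}=0$. Let $\mathfrak u$ consist of the matrices $V$ with $V_{ij}=0$ unless $w_i>w_j$. They satisfy $V^D=0$, and $\mathcal U=I+\mathfrak u=\exp\mathfrak u$ is a group of affine maps.

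The number $w_i-w_j$ is the *drop* of the entry $(i,j)$. Let $\nu_1<\dots<\nu_m$ be the positive differences of elements of $\mathcal W$. They are fractions with denominators at most $D^2$, so

$$m<D^2,\qquad\nu_1\ge D^{-2},\qquad\nu_{k+1}-\nu_k\ge5\eta .\tag{5.2}$$

If $V\in\mathfrak u$ represents the vector field $Ay+c$, put

$$\mathcal L_V\Phi(y)=\nabla\Phi(y)(Ay+c)+A^T\Phi(y).$$

This is the derivative of $(e^{tV})^*\Phi$ at $t=0$. Hence

$$(e^V)^*\Phi=\exp(\mathcal L_V)\Phi=\Phi+\int_0^1(e^{tV})^*\mathcal L_V\Phi\,dt .\tag{5.3}$$

If all nonzero entries of $V$ have drop $\nu$, then $\mathcal L_V$ lowers the weight of every monomial by exactly $\nu$. Both $\mathcal L_V$ and $a^*$ preserve the relation $\approx$ when $V$ and $a$ have entries $\lesssim_\theta1$.

A weight can be extremely close to 1 without being equal to 1. We therefore extract bands of weights rather than single weights.

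**Lemma 5.3.** *For each $\nu\ge0$ there is a linear projection $\Pi_\nu$ on $\mathcal P$ with $|\Pi_\nu\Phi|\le|\Phi|$. It keeps the monomials whose weight is within $\eta$ of $1-\nu$, and deletes those at distance more than $3\eta$. One value of $\Pi_\nu\Phi$ costs $p$ values of $\Phi$.*

**Proof:** Put $Q=D/\eta$ and $q_i=\lfloor Qw_i\rfloor$. The rounded weight $(q_i+q^T\alpha)/Q$ differs from the true weight by at most $\eta$. Keep the monomials whose rounded weight is within $2\eta$ of $1-\nu$. This projection commutes with $\Phi\mapsto\Phi^\circ$, because $y_je_i$ and $y_ie_j$ have the same rounded weight.

To evaluate it, interpolate the univariate polynomials

$$t\mapsto t^{q_i}\Phi_i(t^{q_1}y_1,\dots,t^{q_n}y_n),$$

which have degree at most $QD$, and add the appropriate coefficients. ♦

A *sample* consists of $n^2+n+1$ independent uniform points $y^j\in[-1,1]^n$. It defines the seminorm $[\Phi]=\max_j\|\Phi^\circ(y^j)\|$. We always have $[\Phi]\lesssim|\Phi|$.

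**Lemma 5.4.** *Let a subspace of $\mathcal P$ of dimension at most $n^2+n+1$ be fixed before the sample is drawn. With probability at least $1-1/(4D^2)$, we have $|\Phi|\lesssim[\Phi]$ on the whole subspace.*

**Proof:** Let $q_1,\dots,q_k$ be a basis of the corresponding space of scalar polynomials $v^T\Phi^\circ(y)$. Draw auxiliary uniform points $v^j\in[-1,1]^n$. The determinant $\Delta=\det(q_i(y^j,v^j))_{i,j\le k}$ is a nonzero polynomial of degree at most $kD$ in $2nk$ variables.

By (2.1), $|\Delta|\gtrsim\max|\Delta|$ with the stated probability. On that event, Cramer's rule shows that the Lagrange basis for these $k$ nodes is $\lesssim1$ on $[-1,1]^{2n}$. Hence $|v^T\Phi^\circ(y)|\lesssim[\Phi]$ on this cube, which proves the claim. ♦

The long step uses two further polynomials $p_1,p_2$ in $n,d$. They are fixed in the proofs below, in the order $p_1,p_2,\Gamma$. Put

$$\|V\|_*=\sum_{i,j}|V_{ij}|\,e^{-p_1\theta(w_i-w_j)},\qquad\gamma_k=8^{k-D^2-2}.$$

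This norm is submultiplicative on $\mathfrak u$. The exponential and logarithmic series therefore give

$$\big\|\log(e^{V_1}\cdots e^{V_l})\big\|_*\le2\sum_j\|V_j\|_*\qquad\text{if }\sum_j\|V_j\|_*\le\tfrac14 .\tag{5.4}$$

**Algorithm 5.5 (long step)**

**W** (Weights). Compute parallel frames $B$ at $(x,\sigma)$ and $Be^{L\hat\Omega}$ at $(x,\sigma+L)$, where $\hat\Omega=\operatorname{diag}(\hat\omega)$. Let $w_i$ be an element of $\mathcal W$ nearest to $\hat\omega_i$. Define $F$ by (3.2), and put $G=\Pi_0F$ and $F_1=F$.

**A** (Alignment). For $k=1,\dots,m$, draw a fresh sample. Among the $U\in\mathfrak u$ with $\|U\|_*\le\gamma_k$ whose nonzero entries have drop $\nu_k$, choose $U_k$ minimizing

$$[\Pi_{\nu_k}F_k-\mathcal L_UG],$$

and put $F_{k+1}=(e^{-U_k})^*F_k$. At the end put $u=e^{-U_1}\cdots e^{-U_m}$ and $H=F_{m+1}=u^*F$.

**P** (Prediction). Draw a fresh sample. Call $(V,\zeta)\in\mathfrak u\times Z$ *admissible* if

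$$\|V\|_*\le1,\qquad\|\zeta\|\le K,\qquad[\mathcal L_VH]\le e^{p_2\theta-\eta L},$$

and the point $y=ue^V(\zeta)$ lies in $Y$ and has norm at most $K$. With $A$ the linear part of $ue^V$, put

$$\pi(V,\zeta)=A^{-T}\Big(H^\flat+\int_0^1(e^{tV})^*(\mathcal L_VH)^\flat\,dt\Big)(\zeta).\tag{5.5}$$

If there is an admissible pair, return the point $y$ of one that minimizes $\operatorname{dist}(-\pi(V,\zeta),N_Y(y))$.

The last minimum is attained, since the admissible set is compact and $N_Y$ has a closed graph.

The maps $G$, $F_k$, $H$ are never expanded into coefficients. We need only their values and derivatives at the sample points and at 0. Each $F_k$ is obtained from $F$ by one known affine map, and $\mathcal L_V$ is linear in $V$. So all the minimization problems are specified by $p$ evaluations of $f$.

In the next three lemmas, $(\sigma,\theta)$ is regular and $\delta(x,z)\le e^\sigma$.

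**Lemma 5.6.** *There are $G_0\in\mathcal P$ and $a\in\mathcal U$, with coefficients $\lesssim_\theta1$, such that all weights occurring in $G_0$ lie in $[1-\eta,1+\eta]$ and*

$$F\approx a^*G_0,\qquad a(y^*)=\zeta^*,$$

*where $\zeta^*$ is the orthogonal projection of $y^*$ onto $Z$.*

**Proof:** Take parallel frames $Ce^{-L\Omega}$ and $Ce^{L\Omega}$ at $(z,\sigma-L)$ and $(z,\sigma+L)$, where $\Omega=\operatorname{diag}(\omega)$. As in Lemma 5.1, the columns $c_i$ of $C$ have gauge $\lesssim1$ at $(z,\sigma)$. By (5.1), $\ln|\det C|\ge v(\sigma)-p\theta$. Lemma 3.3 now shows that $B^{-1}C$ has entries $\lesssim1$ and determinant of absolute value $\gtrsim_\theta1$. Hence $T=C^{-1}B$ and its inverse have norms $\lesssim_\theta1$. In particular, $\|c_i\|_{z,\sigma}\gtrsim_\theta1$.

We next identify the weights. The convex function $t\mapsto\ln\|c_i\|_{z,\sigma+t}+\omega_it$ is at most $p$ at $t=\pm L$ and at least $-p\theta$ at $0$. Its right derivative at 0 therefore has absolute value at most $p/\Gamma$. So $\omega_i$ is within $p/\Gamma$ of $\mathcal W$.

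By Lemma 3.3 at level $\sigma+L$, the matrix $T'=e^{-L\Omega}Te^{L\hat\Omega}$ and its inverse have norms $\lesssim1$. Comparing singular values in $e^{L\hat\Omega}=T^{-1}e^{L\Omega}T'$ gives $|\hat\omega_i-\omega_i|\le p/\Gamma$. For large $\Gamma$, both $\omega_i$ and $\hat\omega_i$ are then within $p/\Gamma$ of $w_i$. Consequently the columns of $Ce^{\pm LW}$ have gauge $\lesssim_\theta1$ at $(z,\sigma\pm L)$, and

$$|T_{ij}|\lesssim_\theta e^{-L(w_j-w_i)}.\tag{5.6}$$

Let $F_z(y)=e^{-\sigma}C^Tf(z+Cy)$. Replacing $(C,\sigma)$ by $(Ce^{tW},\sigma+t)$ multiplies a coefficient of weight $\chi$ by $e^{t(\chi-1)}$. Lemma 3.2(i), applied with $t=\pm L$, shows that such a coefficient of $F_z^\circ$ has absolute value $\lesssim_\theta e^{-L|\chi-1|}$. Let $G_z$ be the part of $F_z^\circ$ with weights in $[1-\eta,1+\eta]$. Then $F_z\approx G_z$ and $\|G_z\|_c\lesssim_\theta1$.

We have $F=b^*F_z$ for $b(y)=T(y-y^*)$. Obtain $\bar T$ from $T$ by deleting the entries with $w_i<w_j$. Obtain $T_0$ by keeping only the entries with $w_i=w_j$. By (5.6), $\|T-\bar T\|\lesssim_\theta e^{-\eta L}$. For large $\Gamma$ this gives $|\det T_0|=|\det\bar T|\gtrsim_\theta1$, so $\|T_0^{-1}\|\lesssim_\theta1$. Define

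$$a(y)=T_0^{-1}\bar T(y-y^*)+\zeta^*,\qquad b_0(y)=T_0(y-\zeta^*),\qquad G_0=b_0^*G_z .$$

The matrix $T_0^{-1}\bar T$ is block triangular with identity diagonal blocks, and $a$ leaves the coordinates of weight zero unchanged. Thus $a\in\mathcal U$. The operator $b_0^*$ preserves weights. Finally, $b_0a(y)=\bar T(y-y^*)$, so

$$F\approx b^*G_z\approx(b_0a)^*G_z=a^*G_0 .\qquad♦$$

In stage $k$ of (A), apply Lemma 5.4 to the span of $\Pi_{\nu_k}F_k$ and the maps $\mathcal L_UG$. In (P), apply it to $\{\mathcal L_VH:V\in\mathfrak u\}$. Call the samples *good* if all $m+1$ conclusions hold. This has probability at least $3/4$.

**Lemma 5.7.** *If the samples are good, then $H\approx G_0$.*

**Proof:** The matrix $V_1=\log a$ has entries $\lesssim_\theta1$. All drops are at least $D^{-2}$, so we can fix $p_1$ such that $\|V_1\|_*\le\gamma_1$. From now on, $\|V\|_*\le1$ implies that $V$ and $e^V$ have entries $\lesssim_\theta1$, with one common bound.

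We show by induction that

$$F_k\approx(e^{V_k})^*G_0,\qquad\|V_k\|_*\le\gamma_k,\tag{5.7}$$

for some $V_k\in\mathfrak u$ whose entries of drops $\nu_1,\dots,\nu_{k-1}$ vanish. For $k=1$ this is Lemma 5.6. All weights in $a^*G_0-G_0$ are at most $1-4\eta$, so Lemma 5.3 also gives $G\approx G_0$.

Assume (5.7), and let $V'$ be the part of $V_k$ with drop $\nu_k$. By (5.2) and (5.3),

$$(e^{V_k})^*G_0=G_0+\mathcal L_{V'}G_0+(\text{terms of weight at most }1-\nu_k-4\eta).$$

Lemma 5.3 gives $\Pi_{\nu_k}F_k\approx\mathcal L_{V'}G_0\approx\mathcal L_{V'}G$. The matrix $V'$ is feasible in the minimization that defines $U_k$, and the sample is good. Hence $\Pi_{\nu_k}F_k\approx\mathcal L_{U_k}G$ as well.

It follows that $\mathcal L_{U_k-V'}G_0\approx0$. By (5.3), $(e^{U_k-V'})^*G_0\approx G_0$. Therefore

$$F_{k+1}\approx(e^{V_k}e^{-U_k})^*G_0\approx\big(e^{U_k-V'}e^{V_k}e^{-U_k}\big)^*G_0 .$$

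Let $V_{k+1}$ be the logarithm of the last product. Its part of drop $\nu_k$ is $(U_k-V')+V'-U_k=0$, and all its other terms have larger drop. By (5.4), $\|V_{k+1}\|_*\le8\gamma_k=\gamma_{k+1}$.

Each stage multiplies the error bound by $e^{p\theta}$, with the same $p$, and there are fewer than $D^2$ stages. The final error therefore has the required form. Since $V_{m+1}=0$, the lemma follows. ♦

Alignment need not locate the solution, because $G_0$ may have symmetries. For example, the monotone map $(y_1+y_2^2,\ y_2^3/3)$ changes only by a skew-affine map under pullback by $(y_1,y_2)\mapsto(y_1-ty_2,\ y_2+t)$. Part (P) deals with this. The solution lies on an orbit of approximate symmetries, and along such orbits the values of $F$ can be predicted.

**Lemma 5.8.** *If the samples are good, Algorithm 5.5 returns a $\theta$-acceptable point.*

**Proof:** Put $V^*=-\log(au)$. By (5.4), $\|V^*\|_*\le1$. Also $ue^{V^*}(\zeta^*)=a^{-1}(\zeta^*)=y^*$. By Lemmas 5.6 and 5.7,

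$$H=u^*F\approx(au)^*G_0\approx(au)^*H .$$

The operator $E=(au)^*-I$ lowers weights by at least $D^{-2}$, and all weights lie in $[0,D/2]$. Hence

$$\mathcal L_{V^*}=-\log(I+E)=\sum_{j=1}^{D^3}(-1)^jE^j/j .$$

Since $EH\approx0$, we obtain $\mathcal L_{V^*}H\approx0$. We can thus fix $p_2$ so that $(V^*,\zeta^*)$ is admissible.

Now let $(V,\zeta)$ be any admissible pair, with point $y$. The sample is good, so $\mathcal L_VH\approx0$. A monomial that does not vanish on $Z$ has weight at most $1/2$. Thus $G_0^\circ(\zeta)=0$, and Lemma 5.7 gives $\|H^\circ(\zeta)\|\lesssim_\theta e^{-\eta L}$.

Apply (5.3) to $H$ and evaluate at $\zeta$. The left side is $A^TF(y)$. The right side differs from $A^T\pi(V,\zeta)$ only by the terms containing $H^\circ$ and $(\mathcal L_VH)^\circ$. Therefore

$$\|F(y)-\pi(V,\zeta)\|\lesssim_\theta e^{-\eta L}.\tag{5.8}$$

Since $-F(y^*)\in N_Y(y^*)$, inequality (5.8) for $(V^*,\zeta^*)$ shows that the minimum in (P) is $\lesssim_\theta e^{-\eta L}$. Applying (5.8) to the minimizing pair gives

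$$\operatorname{dist}(-F(y),N_Y(y))\le e^{(p-\eta\Gamma)\theta}.$$

We fix $\Gamma$ large enough for Lemma 5.6, and large enough that the right side is at most $e^{-\theta}/(7K)$ for all $\theta\ge1$. As $\|y\|\le K$, condition (3.4) holds. ♦

**Proof of Theorem 2.1:** Correctness follows from Theorem 4.3 and Lemma 2.3. Each iteration uses at most $p$ evaluations. It remains to bound the number $I$ of iterations. By Theorem 4.3, $\theta$ takes at most $J$ values, where $J\le p\ln\ln(1/\varepsilon)$ is deterministic.

Let $I_1$ count the failures at irregular pairs, and $I_2$ those at regular pairs. Between two failures with the same $\theta$ there is a success with $\theta/2$. Their levels therefore differ by at least $\theta/2$, and Lemma 5.2 gives $I_1\le3n\Gamma^2J$.

By Lemma 5.8, given the past, each iteration contributes to $I_2$ with probability at most $1/4$. Since $I$ is bounded, $\mathbb EI_2\le\mathbb EI/4$.

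Successes double $\theta$ and failures halve it, so successes outnumber failures by at most $J$. Hence $I\le J+2I_1+2I_2$, and

$$\mathbb EI\le(2+12n\Gamma^2)J .$$

Undoing the normalization of Section 2 completes the proof. ♦

## 6. LOWER BOUND

The lower bound already holds for small random perturbations of a translation of the identity. We show that one evaluation can multiply the number of correct digits by at most about $2nd$.

**Proof of Theorem 2.2:** Put $m=\binom{n+d}{d}\le2^{n+d}$. Let

$$f(x)=x-c+\beta\sum_{|\alpha|\le d}\xi_\alpha x^\alpha,\qquad c=\frac{(1,\dots,1)^T}{2\sqrt n},$$

where the $\xi_\alpha\in\mathbb R^n$ are independent standard Gaussian vectors. The event $\mathcal E=\{\sum\|\xi_\alpha\|^2\le8nm\}$ has probability at least $7/8$. Choose $\beta=e^{-p}\le(8nm)^{-1/2}$ so that, on $\mathcal E$, the perturbation and its Jacobian have norm at most $1/(4\sqrt n)$ on the ball of radius 4.

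On $\mathcal E$, the map $f$ is strongly monotone on this ball with modulus $3/4$. By the contraction principle it has a zero $z>0$ with $\|z\|\le1$. So (MP) holds with $R=1$, $M=5$. An $\varepsilon$-solution satisfies

$$\tfrac34\|x-z\|^2\le f(x)^T(x-z)\le4\varepsilon,$$

and hence $\|f(x)\|\le3\sqrt\varepsilon$.

Fix the random choices of the algorithm. We may assume that it makes exactly $N$ queries $x_1,\dots,x_N$. Treat its output as a further query $x_{N+1}$.

Give the scalar polynomials of degree at most $d$ the inner product in which the monomials are orthonormal. Let $k_x$ represent evaluation at $x$, so that $\|k_x\|\ge1$. After $x_t$ is chosen, extend an orthonormal sequence $q_1,\dots,q_{t-1}$ by a polynomial $q_t$, so that the span contains $k_{x_t}$.

Let $\xi_t\in\mathbb R^n$ be the component of $\sum\xi_\alpha x^\alpha$ along $q_t$. Each $q_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, so the $\xi_t$ are independent standard Gaussian vectors. Define

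$$f_t(x)=x-c+\beta\sum_{j\le t}\xi_jq_j(x),\qquad\varphi_t(x)=\operatorname{dist}\big(k_x,\operatorname{span}(q_1,\dots,q_t)\big),$$

$$\rho_t=\min_{\|x\|\le2}\big(\|f_t(x)\|+\varphi_t(x)\big).$$

Then $\rho_0\ge1$. Moreover $f(x_t)=f_t(x_t)$ and $\varphi_t(x_t)=0$, so $\|f(x_t)\|\ge\rho_t$ whenever $\|x_t\|\le2$.

Put $r_0=1$ and $r_t=(r_{t-1}^{2n}/\Lambda)^d$, where $\Lambda\ge2$. We claim that, for $1\le t\le N+1$,

$$\Pr\big(\mathcal E,\ \rho_{t-1}\ge r_{t-1},\ \rho_t<r_t\big)\lesssim1/\Lambda .\tag{6.1}$$

Condition on $\xi_1,\dots,\xi_{t-1}$, assumed compatible with $\mathcal E$. Write $r=r_{t-1}$ and $r'=r_t\le r/2$. If the event in (6.1) occurs, then $\|f_t(x)\|+\varphi_t(x)<r'$ at some $x$. Since $\beta\|\xi_t\|\le1$ and $\varphi_{t-1}\le\varphi_t+|q_t|$, we have $r\le r'+2|q_t(x)|$. So $x$ belongs to

$$S=\{x:\ \|x\|\le2,\ \varphi_t(x)<r',\ |q_t(x)|\ge r/4\},$$

and $\xi_t$ lies within $4r'/(\beta r)$ of $\Psi(x)=-f_{t-1}(x)/(\beta q_t(x))$. Both $S$ and $\Psi$ are determined by the conditioning. For $x,x'\in S$ we have $\|\Psi(x)-\Psi(x')\|\lesssim\|x-x'\|/r^2$.

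As $t<m$, there is a polynomial $q$ of norm 1 orthogonal to $q_1,\dots,q_t$. It satisfies $|q|\le\varphi_t$, so $|q|\lesssim r'$ on the $r'$-neighborhood of $S$. By (2.1), this neighborhood has volume $\lesssim(r')^{1/d}$. Hence $S$ is covered by $\lesssim(r')^{1/d-n}$ balls of radius $r'$ centered in $S$.

Thus $\xi_t$ must lie in a fixed union of that many balls of radius $\lesssim r'/r^2$. Its density is at most 1, so the probability is $\lesssim(r')^{1/d}r^{-2n}=1/\Lambda$. This proves (6.1).

Choose $\Lambda=e^p$ so that (6.1) is at most $1/(8m)$. Conditionally on $\mathcal E$, we then have $\rho_{N+1}\ge r_{N+1}$ with probability at least $6/7$. The recursion gives

$$\ln(1/r_{N+1})\le(2nd)^{N+1}d\ln\Lambda .$$

For a suitable absolute constant $c'$, the hypothesis on $\varepsilon$ implies $r_{N+1}>3\sqrt\varepsilon$. The algorithm therefore succeeds with conditional probability at most $1/7$. Averaging over its random choices gives a fixed instance with the required property. ♦
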